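# On the Reliability Function of Multiple-Access Channels with Feedback: Optimal Codes and Sphere Packings at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** With noiseless feedback and variable-length codes, the reliability function of a single-user channel is given by its capacity and one relative entropy. We show that the reliability function of the two-user multiple-access channel (MAC) contains classical packing problems, even when the capacity region is known. First, we construct a one-parameter family of discrete memoryless MACs with input alphabets of sizes 4 and 7, eight outputs, and a trapezoidal feedback-capacity region. In the low-noise limit, the largest rate at which one user can communicate while the other keeps its Burnashev exponent equals, after rescaling, the optimal rate of binary codes of relative distance $\delta\in[0.35,0.5]$. Larger alphabets give every relative distance and, in a further limit, the Shannon capacity of any graph. It follows that the reliability function need not be concave. Second, we consider the Gaussian MAC with unequal peak constraints. We find the largest sum rate at a prescribed exponent, up to an additive term that vanishes when first the noise and then the normalized exponent tend to zero. The answer contains the exponent of the densest sphere packing in high dimensions.

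## I. Introduction

Without feedback, the reliability function of a discrete memoryless channel at low rates is tied to the minimum distance of codes [1]. Variable-length coding with feedback removes this difficulty. Burnashev [2] proved that
$$E(R)=D\,(1-R/C)$$
at all rates below the capacity $C$, where $D$ is the largest relative entropy between two conditional output distributions. Yamamoto and Itoh [3] attained this exponent by following any capacity-achieving code with a one-bit confirmation, so the distance properties of the code play no role. See [4] for a short converse and [5] for recent refinements.

Heidari, Anastasopoulos and Pradhan [6] took up the corresponding problem for the MAC. Their lower and upper bounds both have Burnashev's form along every ray through the origin, but with different constants. The bounds meet for $m$-ary additive MACs with symmetric noise and $m>2$. In [7], the same authors added a phase in which one user confirms while the other still sends data, and their bounds then also meet for parallel channels. Both works rest on multi-letter descriptions of the feedback-capacity region, following Kramer [8]. They leave open whether this region is the only obstacle. One may hope that, once it is known, the reliability function follows from a single-letter optimization over relative entropies.

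We show that there is a second obstacle. Let $C_2$ and $D_2$ be the capacity and the largest relative entropy of User 2 when the input of User 1 is known. One of the upper bounds in [6, Theorem 2] is the single-user bound
$$E(R_1,R_2)\le D_2\,(1-R_2/C_2). \tag{1}$$
For $0<\eta<1$, let $\rho(\eta)$ be the largest $R_1$ for which the exponent $\eta D_2$ in (1) is attained at $R_2=(1-\eta)C_2$. Let $\Sigma(\eta)$ be the largest sum rate at which the exponent $\eta D_2$ is attained.

Our first result (Theorem 3) concerns explicit discrete MACs $Q_L$, where large $L$ means low noise. Their alphabets do not depend on $L$, and their capacity regions are trapezoids that feedback does not enlarge. For each $0<\delta<1$ there is such a family with
$$\lim_{L\to\infty}\frac{\rho(\eta)}{1-\eta}=R_{\rm H}(\delta),\qquad \eta=\frac{\delta}{2+\delta}, \tag{2}$$
where $R_{\rm H}(\delta)$ is the optimal asymptotic rate of binary codes of relative distance $\delta$. The same holds for codes over the vertices of any graph.

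Our second result (Theorem 4) shows that the effect also occurs in a standard channel. Let $Y=X_1+X_2+Z$, where $X_1\in[0,1]$, $X_2\in[0,A]$, $A>1$, and $Z$ is Gaussian with variance $\sigma^2$. As $\sigma\to0$ and then $\eta\to0$,
$$\Sigma(\eta)=(1-\eta)C_2+\frac12\log_2\frac{2}{\pi e(A^2-1)\eta}-\kappa+o(1), \tag{3}$$
where $\kappa$ is the exponent of the optimal sphere-packing density.

To our knowledge, neither $R_{\rm H}$ nor $\kappa$ is known. A formula for the reliability function of these channels would determine them. We do not obtain such a formula for general MACs, and (2) and (3) are low-noise statements.

The mechanism is as follows. To attain (1), User 2 must send at full rate from the start. Its signal then hides the message of User 1 from the receiver, so the feedback does not tell User 1 which message it is being confused with. Its codeword must therefore be far from all the others. In the matching scheme, User 2 starts to signal an error before the receiver has an estimate of either message. In [6], [7], a user confirms only after its message has been estimated.

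Several ingredients are known. Letting one encoder decode the other through the feedback goes back to Gaarder and Wolf [9] and to Cover and Leung [10]. Retransmission and confirmation follow [3], [6]. Our converse combines drift arguments in the style of [2], [4] with the counting argument of the strong converse [11].

Section II gives the definitions and the channels. Sections III and IV derive a lower and an upper bound. Section V shows that they meet and proves (2) and (3). Section VI concludes.

## II. Problem Formulation and Definitions

Logarithms are to base 2, and $h$ is the binary entropy function. Consider a memoryless MAC $Q(y|x_1,x_2)$ whose output is fed back to both encoders with unit delay.

**Definition 1.** An $(M_1,M_2,N)$ variable-length code (VLC) consists of:

- independent messages $W_j$, uniform on $\{1,\dots,M_j\}$, for $j=1,2$;
- encoders $X_{j,i}=e_{j,i}(W_j,Y^{i-1})$, defined for all $i\ge1$;
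- a stopping time $T$ of the output sequence with $\mathbb E[T]\le N$;
- an estimate $\hat W$ of $W=(W_1,W_2)$ based on $Y^T$.

Its error probability is $P_e=P(\hat W\ne W)$.

**Definition 2.** A triple $(R_1,R_2,E)$ is achievable if there is a sequence of VLCs with $N\to\infty$, $\log M_j\ge NR_j-o(N)$ and $P_e\le2^{-NE+o(N)}$. The reliability function $E(R_1,R_2)$ is the supremum of such $E$.

Write $D_Q(x_1,x_2\|z_1,z_2)=D\big(Q(\cdot|x_1,x_2)\,\|\,Q(\cdot|z_1,z_2)\big)$. With maxima over all input letters, set
$$D_1=\max D_Q(x_1,x_2\|z_1,x_2),\qquad D_2=\max D_Q(x_1,x_2\|x_1,z_2),$$
$$D_+=\max\big[D_Q(x_1,x_2\|z_1,x_2)+D_Q(x_1,x_2\|x_1,z_2)\big].$$
Let $C_2=\max_{x_1}\max_{P_{X_2}}I(X_2;Y|X_1=x_1)$.

**Definition 3.** For $0<\eta<1$, with $\sup\emptyset=0$, define
$$\rho(\eta)=\sup\{R_1:E(R_1,(1-\eta)C_2)\ge\eta D_2\},$$
$$\Sigma(\eta)=\sup\{R_1+R_2:E(R_1,R_2)\ge\eta D_2\}.$$

### A. Packing Functions

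Let $G$ be a graph on $\mathcal V=\{0,\dots,v-1\}$, where $v\ge2$. The *distance* between two words in $\mathcal V^n$ is the number of positions at which their letters are distinct and nonadjacent (see, e.g., [12]). In the cube $[0,1]^n$, *distance* means squared Euclidean distance.

Let $M_G(n,d)$ and $M_\square(n,d)$ be the largest sizes of codes in these two spaces with all pairwise distances at least $d$. Define
$$R_G(\delta)=\limsup_{n\to\infty}\tfrac1n\log M_G(n,\delta n),\qquad R_\square(\delta)=\limsup_{n\to\infty}\tfrac1n\log M_\square(n,\delta n).$$
When $G$ consists of two nonadjacent vertices, $R_G=R_{\rm H}$. For $0<\delta\le1/2$, the Gilbert–Varshamov bound and the linear programming bound [13] give
$$1-h(\delta)\le R_{\rm H}(\delta)\le h\Big(\tfrac12-\sqrt{\delta(1-\delta)}\Big). \tag{4}$$

The Shannon capacity of $G$ [14] is $\Theta(G)=\sup_nM_G(n,1)^{1/n}$. Let $\Delta_n$ be the largest density of a packing of equal balls in $\mathbb R^n$, and let
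$$\kappa=-\limsup_{n\to\infty}\tfrac1n\log\Delta_n.$$
The classical bounds are $0.599\le\kappa\le1$ [15], [16].

**Lemma 1.**

(a) $R_G$ is continuous on $(0,1)$.

(b) $R_G(\delta)\to\log\Theta(G)$ as $\delta\to0$.

(c) $R_\square(\delta)=\frac12\log\frac{2}{\pi e\delta}-\kappa+o(1)$ as $\delta\to0$.

*Proof:* The arguments are standard and are given in Appendix B. ∎

### B. The Channels

**The discrete channel $Q_L$.** Fix $G$ and an integer $k\ge2$. Fix also a regular graph $G'$ on $\mathbb Z_m\supseteq\mathcal V$ that induces $G$ on $\mathcal V$. If $G$ is regular, take $G'=G$. Otherwise, take two copies of $G$ and join each vertex to the copies of the other vertices not adjacent to it.

For a large integer $L$, define a channel $V$ from $\mathcal V$ to $\mathbb Z_m$ as follows. For $z\ne u$, let $V(z|u)=1/(mL)$ if $z$ and $u$ are adjacent in $G'$, and $V(z|u)=2^{-L}$ otherwise. The remaining mass is on $z=u$, so $V(u|u)\ge1-1/L$. Let $U$ be the symmetric channel on $\mathbb Z_k$ in which each wrong output has probability $1/(kL)$.

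Transmitter 1 sends a letter $(u,f)\in\mathcal V\times\{0,1\}$. Transmitter 2 has three kinds of letters:

- *masking letters* $(a,b)\in\mathbb Z_m\times\mathbb Z_k$;
- *relay letters* $(*,b)$, with $b\in\mathbb Z_k$;
- one *alarm letter* $\mathsf n$.

The output is $Y=(Y_a,Y_b,Y_c)\in\mathbb Z_m\times\mathbb Z_k\times\{0,1\}$. Given the inputs, its components are independent, with the following laws.

| $x_2$ | $Y_a$ | $Y_b$ | $P(Y_c=1)$ if $f=0$ | $P(Y_c=1)$ if $f=1$ |
|---|---|---|---|---|
| $(a,b)$ | $a+Z$, with $Z\sim V(\cdot\mid u)$ | $U(\cdot\mid b)$ | $L^{-3}$ | $L^{-3}$ |
| $(*,b)$ | uniform | $U(\cdot\mid b)$ | $L^{-1}$ | $L^{-3}$ |
| $\mathsf n$ | uniform | uniform | $2^{-2L^2}$ | $2^{-L^3}$ |

All transition probabilities are positive. Since $G'$ is regular, the rows of $V$ are permutations of one another and have a common entropy $H_V$. Let $H_U$ be the entropy of a row of $U$, let $C_V$ be the capacity of $V$, and put
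$$C=\log(mk)-H_V-H_U.$$
Let $q$ be the product law under which $Y_a$ and $Y_b$ are uniform and $P(Y_c=1)=L^{-3}$. Constants in $O(\cdot)$ depend only on $m$ and $k$.

**Lemma 2.** For all sufficiently large $L$, the channel $Q_L$ has the following properties.

(a) $D(Q_L(\cdot|x_1,x_2)\|q)\le C$ for all inputs, and $C_2=C$. The capacity region, with or without feedback, is
$$\{(R_1,R_2):R_1\le C_V,\ R_1+R_2\le C\}.$$

(b) $D_2=2L+O(1)$. The maximum defining $D_2$ is attained whenever $f=0$, $x_2$ is a relay letter, and $z_2=\mathsf n$.

(c) $D_+\le2L+O(\log L)$.

*Proof:* See Appendix C. ∎

**The Gaussian channel.** Here $Y=X_1+X_2+Z$, with $X_1\in[0,1]$, $X_2\in[0,A]$, $A>1$ and $Z\sim\mathcal N(0,\sigma^2)$. Every scalar Gaussian MAC with unequal peak constraints takes this form after shifting, scaling and ordering the users. For this channel,
$$D_1=\frac{\log e}{2\sigma^2},\qquad D_2=A^2D_1,\qquad C_2\ge\log\frac{A}{\sqrt{2\pi e}\,\sigma}. \tag{5}$$
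The last inequality is obtained with a uniform input.

## III. A Lower Bound for the Reliability Function

The messages are sent in blocks of length $n=n_1+n_2+n_3$, and a block is repeated until it is accepted. We let $n_1/n\to1-\eta$, $n_2/n\to\eta_2$ and $n_3/n\to\eta_3$, where $\eta_2,\eta_3>0$ and $\eta_2+\eta_3=\eta$.

Each transmitter has an idle letter and an alarm letter. On $Q_L$, these are $(0,0)$ and $(0,1)$ for Transmitter 1, and $(*,0)$ and $\mathsf n$ for Transmitter 2. On the Gaussian channel, both idle letters are $0$, and the alarm letters are $1$ and $A$.

**Stage 1 (hidden data).** Transmitter 1 sends the word $u(W_1)$ of a code with minimum distance at least $\delta n_1$. Transmitter 2 sends the word $x_2(W_2)$ of a block code whose rate tends to $C_2$. On $Q_L$, this stage uses only $f=0$ and masking letters, and $a(W_2)$ denotes the sequence of first components of $x_2(W_2)$.

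For every $i\le M_1$, let $g(i)$ be the maximum-likelihood estimate of $W_2$ under the assumption $W_1=i$. Call the pair $(i,g(i))$ *plausible* if:

- on $Q_L$, the word $Y_a^{n_1}-a(g(i))$ differs from $u(i)$ in at most $2n_1/L$ positions;
- on the Gaussian channel, $\|Y^{n_1}-x_2(g(i))-u(i)\|\le2\sigma\sqrt{n_1}$.

There may be exponentially many plausible pairs, and all terminals know them. Transmitter 2 *objects* if $W_2$ occurs in none of them. In that case it sends its alarm letter throughout Stages 2 and 3.

**Stage 2 (disclosure).** This stage uses a block code $b(\cdot)$ with $M_1$ words.

- On the Gaussian channel, Transmitter 1 sends $b(W_1)$. Transmitter 2 is idle unless it objects.
- On $Q_L$, Transmitter 1 is idle. Unless it objects, Transmitter 2 takes the smallest $i$ for which $(i,W_2)$ is plausible and sends $b(i)$ with relay letters.

The receiver decodes $\hat W_1$ as if there were no objection, and sets $\hat W_2=g(\hat W_1)$.

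**Stage 3 (confirmation).** Transmitter $j$ sends its alarm letter if $\hat W_j\ne W_j$ or if it has objected. Otherwise it is idle.

**Decoding.** Let $P_i^0$ be the product law of the outputs of Stages 2 and 3 when $b(i)$ is sent and no alarm letter is used. Let $P_i^1$ be the law obtained by replacing every letter of Transmitter 2 in these stages by its alarm letter. The receiver accepts $\hat W$ if all of the following tests pass.

- (T1) $\hat W$ is plausible.
- (T2) The observed outputs satisfy $\log(P^0_{\hat W_1}/P^1_{\hat W_1})\ge(n_2+n_3)D_2-n^{2/3}$.
- (T3) On $Q_L$, $Y_c=1$ occurs at least $n_3/(2L)$ times in Stage 3. On the Gaussian channel, the average output in Stage 3 is at most $\sigma$.

**Theorem 1 (Lower bound).** Fix $0<\eta<1$, $\delta>0$ and $R_1>0$.

(a) Suppose that $(1-\eta)\delta>2\eta$ and $R_1<\min\{(1-\eta)R_G(\delta),\ \eta\log k\}$. Then, for all sufficiently large $L$, the channel $Q_L$ satisfies $E(R_1,(1-\eta)C_2)\ge\eta D_2$.

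(b) Suppose that $(1-\eta)\delta>(A^2-1)\eta$ and $R_1<(1-\eta)R_\square(\delta)$. Then, for all sufficiently small $\sigma$, the Gaussian channel satisfies $E(R_1,(1-\eta)C_2)\ge\eta D_2$.

*Proof:* See Appendix A. ∎

## IV. An Upper Bound for the Reliability Function

The next theorem shows that the packing used in Stage 1 cannot be avoided by any use of the feedback.

**Theorem 2 (Upper bound).** Let $0<t<1$ and $\delta>0$.

(a) Consider $Q_L$, with $L$ large enough for Lemma 2. If $0<R_2<tC$ and
$$R_1+R_2>t\,[C+R_G(\delta)], \tag{6}$$
then, for a constant $c$ depending only on $m$ and $k$,
$$E(R_1,R_2)\le\max\Big\{D_2(1-t),\ L\Big(1-\frac{R_2}{C}+\frac{t\delta}{2}\Big)+c\log L\Big\}.$$

(b) Consider the Gaussian channel. If, for some integer $r\ge1$,
$$R_1+R_2>t\Big[C_2+\log r+R_\square(r^2\delta)+\log\Big(1+\frac{1/r+\sqrt{\pi\sigma}}{A}\Big)+4\sigma\log e\Big], \tag{7}$$
then
$$E(R_1,R_2)\le\max\big\{D_2(1-t),\ D_1(1-t+t\delta+4\sigma\sqrt\delta)\big\}.$$

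### A. Proof of the Upper Bound

Fix the channel and a sequence of VLCs achieving $(R_1,R_2,E)$ with $E>0$. The encoders are defined at all times, so we let the channel run beyond $T$. "With high probability" (w.h.p.) means with probability tending to one along the sequence. Fix a small $\epsilon\in(0,1)$.

Let $P_w(y^i)$ be the probability, or density, of $y^i$ given $W=w$. A *rival* is a message pair $w'\ne W$. Its *margin* at time $i$ is
$$\Lambda_i(w')=\log\frac{P_W(Y^i)}{P_{w'}(Y^i)}.$$
Given $Y^{i-1}$, the pairs $W$ and $w'$ each prescribe an input pair at time $i$. Let $J_i(w')$ be the value of $D_Q$ between these two input pairs.

**Lemma 3.** W.h.p., every rival satisfies $\Lambda_T(w')\ge(E-\epsilon)N$.

*Proof:* Suppose that $\hat W=W$ and that some rival violates the inequality. The stopped output $y$ then satisfies
$$P_{\hat w(y)}(y)\le2^{(E-\epsilon)N}\sum_{w'\ne\hat w(y)}P_{w'}(y).$$
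Sum, or integrate, over such $y$ and divide by $M_1M_2$. This shows that the event has probability at most $2^{(E-\epsilon)N}P_e\to0$. Also, $P(\hat W\ne W)\to0$. ∎

**Lemma 4.** Let $s\le N$ be deterministic, and let a rival $w'$ be chosen as a function of $(W,Y^s)$. W.h.p., for all $s\le j\le2N$,
$$\Lambda_j(w')\le\Lambda_s(w')+\sum_{i=s+1}^jJ_i(w')+\epsilon N.$$

*Proof:* For $i>s$, given $(W,Y^{i-1})$, the increment $\Lambda_i-\Lambda_{i-1}$ has mean $J_i(w')$. Its variance is bounded by a constant of the channel. The claim follows from Kolmogorov's maximal inequality for martingales. ∎

The next lemma limits the probability that $W$ lies in a list formed from the output.

**Lemma 5.** For every $y^s$, let $\mathcal B(y^s)$ be a set of message pairs.

(a) On $Q_L$, suppose that $s\le N$ and that $\max_y|\mathcal B(y)|\,2^{sC}/(M_1M_2)$ tends to zero exponentially in $N$. Then $W\notin\mathcal B(Y^s)$ w.h.p.

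(b) Let $s=\lfloor tN\rfloor$, and assume (6) on $Q_L$ or (7) on the Gaussian channel. Let $u(w_1,y^s)$ be the word that Transmitter 1 sends along $y^s$, with the components $f$ omitted on $Q_L$. Suppose that the words belonging to distinct pairs of $\mathcal B(y^s)$ are at distance at least $\delta s$. Then $W\notin\mathcal B(Y^s)$ w.h.p.

*Proof:* (a) The increments of $\log\big(P_W(Y^i)/q^{\otimes i}(Y^i)\big)$ are bounded. By Lemma 2(a), their conditional means are at most $C$. Hence, for every $\gamma>0$, w.h.p.
$$P_W(Y^s)\le2^{sC+\gamma N}q^{\otimes s}(Y^s).$$
Summing over $y^s$ and over $w\in\mathcal B(y^s)$ gives
$$P(W\in\mathcal B(Y^s))\le\frac{\max_y|\mathcal B(y)|\,2^{sC+\gamma N}}{M_1M_2}+o(1).$$
The right side vanishes for small $\gamma$.

(b) On $Q_L$ we have $|\mathcal B(y)|\le M_G(s,\delta s)$, so (6) and part (a) apply.

On the Gaussian channel, the noise satisfies $(1-\gamma)s\sigma^2\le\|Z^s\|^2\le4s\sigma^2$ w.h.p. We may therefore delete from $\mathcal B(y)$ every pair whose implied noise violates these inequalities. Each remaining pair has
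$$P_w(y)\le(2\pi e^{1-\gamma}\sigma^2)^{-s/2}.$$

Divide $[0,1]^s$ into $r^s$ cubes of side $1/r$. One such cube $K$ contains the words of at most $M_\square(s,r^2\delta s)$ pairs of $\mathcal B(y)$. It contains none unless $\psi(y)\le4s\sigma^2$, where $\psi(y)$ is the squared Euclidean distance from $y$ to the cube $K+[0,A]^s$. The set of these $y$ has volume at most
$$e^{4\sigma s}\int e^{-\psi(y)/\sigma}\,dy=e^{4\sigma s}\big(A+1/r+\sqrt{\pi\sigma}\big)^s.$$
Integrating $\sum_{w\in\mathcal B(y)}P_w(y)$ over $y$, we obtain
$$P(W\in\mathcal B(Y^s))\le\frac{r^sM_\square(s,r^2\delta s)}{M_1M_2}\left[\frac{e^{4\sigma+\gamma/2}\,(A+1/r+\sqrt{\pi\sigma})}{\sqrt{2\pi e}\,\sigma}\right]^s+o(1).$$
By (5) and (7), this tends to zero for small $\gamma$. ∎

*Proof of Theorem 2:* We may assume that $E>D_2(1-t)$. Let $s=\lfloor tN\rfloor$. First apply Lemma 5(b) to the list that equals $\{\hat W\}$ when $T\le s$ and is empty otherwise. Since $P_e\to0$, it follows that $T>s$ w.h.p.

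We introduce two properties of a pair $w=(w_1,w_2)$.

- It *leads* at time $i$ if $P_w(y^i)>P_{(w_1,w_2')}(y^i)$ for all $w_2'\ne w_2$.
- It is *isolated* if $u(w_1,y^s)$ is at distance at least $\delta s$ from $u(w_1',y^s)$ for all $w_1'\ne w_1$.

Distinct leading pairs have distinct first components. So the pairs that lead at time $s$ and are isolated satisfy the hypothesis of Lemma 5(b). Hence, w.h.p., $W$ lacks at least one of the two properties.

By Markov's inequality, $P(T\le(1+\epsilon)N)\ge\epsilon/(1+\epsilon)$. Thus, for large $N$, there is an outcome with $s<T\le(1+\epsilon)N$ on which all of the finitely many high-probability events used in this proof hold. We argue on this outcome. Every rival below is the first one, in a fixed order, with the stated property, so Lemma 4 applies to it.

Suppose that $W$ does not lead at time $s$. Then some rival $(W_1,w_2')$ has margin at most zero at that time. Lemmas 3 and 4 give $(E-2\epsilon)N\le D_2(T-s)$. For small $\epsilon$ and large $N$, this contradicts $E>D_2(1-t)$.

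Therefore $W$ is not isolated. There is a rival $W'=(w_1',W_2)$ whose word $u'$ is at distance less than $\delta s$ from the true word $u$. By Lemmas 3 and 4,
$$(E-2\epsilon)N\le\Lambda_s(W')+\sum_{i=s+1}^TJ_i(W'). \tag{8}$$

*The Gaussian channel.* W.h.p. $\|Z^s\|\le2\sigma\sqrt s$, and then
$$\Lambda_s(W')=D_1\big(\|u-u'+Z^s\|^2-\|Z^s\|^2\big)\le D_1s\,(\delta+4\sigma\sqrt\delta).$$
Substitute this bound and $J_i(W')\le D_1$ into (8). Letting $N\to\infty$ and then $\epsilon\to0$ proves part (b).

*The channel $Q_L$.* By the table defining $Q_L$, the $i$th increment of $\Lambda(W')$ is at most
$$L\,\mathbf 1\{u_i,u_i'\text{ are distinct and nonadjacent}\}+\xi_i,$$
where
$$\xi_i=\log(mL^2)+L\,\mathbf 1\{X_{2,i}\text{ is masking},\ Z_i\ne u_i\}+L^3\,\mathbf 1\{X_{2,i}=\mathsf n,\ Y_{c,i}=1\}.$$
The variables $\xi_i$ do not depend on the rival. They are bounded, and their conditional means given the past are at most $\log(mL^2)+2$. Hence, w.h.p.,
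$$\Lambda_s(W')\le s\,[L\delta+\log(mL^2)+3]. \tag{9}$$

Next let $s_0=\lfloor(R_2/C-\epsilon)N\rfloor\le s$. At most $M_1$ pairs lead at time $s_0$. By Lemma 5(a), w.h.p. $W$ is not one of them. So there is a rival $W''=(W_1,w_2')$ with $\Lambda_{s_0}(W'')\le0$, and
$$(E-2\epsilon)N\le\sum_{i=s_0+1}^TJ_i(W''). \tag{10}$$

At every time, $J_i(W')+J_i(W'')\le D_+$, and both terms are nonnegative. Adding (8) and (10) gives
$$2(E-2\epsilon)N\le\Lambda_s(W')+D_+(T-s_0).$$
Now use (9) and Lemma 2(c), and let $N\to\infty$ and then $\epsilon\to0$. This proves part (a). ∎

*Remark 1.* For any $0<R_2<C$, Lemma 5(a) gives $T>s_0$ w.h.p., so (10) holds without assumption (6). This proves (1) for $Q_L$ directly. The inequality in Theorem 1(a) is therefore an equality at each sufficiently large finite $L$.

## V. The Shape of the Reliability Function

### A. Tightness for the Discrete Channel

**Theorem 3.** Let $0<\delta<1$ and $\eta=\delta/(2+\delta)$. Suppose that $R_G(\delta)<\frac\delta2\log k$, which holds in particular if $k>v^{2/\delta}$. Then the channels $Q_L$ satisfy
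$$\lim_{L\to\infty}\rho(\eta)=(1-\eta)R_G(\delta).$$
More precisely, fix $R_1>0$ and let $R_2=(1-\eta)C_2$.

(i) If $R_1<(1-\eta)R_G(\delta)$, then $E(R_1,R_2)=\eta D_2$ for all sufficiently large $L$.

(ii) If $R_1>(1-\eta)R_G(\delta)$, then $\limsup_{L\to\infty}E(R_1,R_2)/(\eta D_2)<1$.

*Proof:* Note that $(1-\eta)\delta=2\eta$. In case (i), the hypothesis on $k$ gives $R_1<\eta\log k$. By Lemma 1(a), $R_1<(1-\eta)R_G(\delta')$ for some $\delta'>\delta$. Theorem 1(a) and Remark 1 give the claim.

In case (ii), use Lemma 1(a) to choose $\delta'<\delta$ and then $t\in(1-\eta,1)$ such that
$$t\delta'<2\eta,\qquad R_1>tR_G(\delta')+(t-1+\eta)\log(mk).$$
Since $C\le\log(mk)$, condition (6) holds with $\delta'$ for all large $L$. Theorem 2(a) and Lemma 2(b) give
$$\limsup_{L\to\infty}\frac{E(R_1,R_2)}{\eta D_2}\le\max\Big\{\frac{1-t}{\eta},\ \frac12+\frac{t\delta'}{4\eta}\Big\}<1.$$
The limit of $\rho(\eta)$ follows, because $E$ is nonincreasing in $R_1$. ∎

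By (ii), the loss above the threshold is a fixed fraction of the exponent. So even an approximation of $E$ within a factor $1+o(1)$ as $L\to\infty$ determines $R_G(\delta)$.

**Example 1 (Binary codes).** Let $G$ consist of two nonadjacent vertices, and take $m=k=2$. The input alphabets have sizes 4 and 7, and there are 8 outputs. Under a masking letter, $Y_a$ is the output of the binary additive MAC with crossover probability $2^{-L}$. By (4), $R_{\rm H}(0.35)<0.16<0.35/2$. Theorem 3 therefore gives (2) for all $\delta\in[0.35,0.5]$. Any smaller $\delta>0$ is reached with a larger fixed $k$.

**Example 2 (Zero-error capacity).** Fix any $G$, and for each $\delta$ take $k>v^{2/\delta}$. Theorem 3 and Lemma 1(b) give
$$\lim_{\delta\to0}\ \lim_{L\to\infty}\rho\Big(\frac{\delta}{2+\delta}\Big)=\log\Theta(G).$$
For the pentagon this limit is $\frac12\log5$, by Lovász's theorem [17].

The bounds in [6] are concave in the rate pair. The reliability function itself need not be.

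**Corollary 1.** For the channel of Example 1 and all sufficiently large $L$, the function $E$ is not concave on the set of positive rate pairs in the capacity region.

*Proof:* Let $\phi(\eta)=(1-\eta)R_{\rm H}\big(2\eta/(1-\eta)\big)$ for $0.15\le\eta\le0.2$. This function is continuous. By (4), it is positive for $\eta<0.2$ and is $o(0.2-\eta)$ as $\eta\to0.2$. Hence it is not concave on $[0.15,0.2)$.

We can therefore choose $\eta',\eta''$ in this interval, and rates $0<R'<\phi(\eta')$ and $0<R''<\phi(\eta'')$, such that
$$\frac{R'+R''}{2}>\phi\Big(\frac{\eta'+\eta''}{2}\Big).$$
By Theorem 3, for large $L$ the affine bound (1) is attained at $(R',(1-\eta')C)$ and at $(R'',(1-\eta'')C)$, but not at their midpoint. ∎

### B. Tightness for the Gaussian Channel

**Theorem 4.** Fix $A>1$, and let
$$F(\eta)=\frac12\log\frac{2}{\pi e(A^2-1)\eta}-\kappa.$$
The Gaussian channel satisfies
$$\lim_{\eta\to0}\ \limsup_{\sigma\to0}\ \big|\Sigma(\eta)-(1-\eta)C_2-F(\eta)\big|=0.$$
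The same holds with $\rho(\eta)$ in place of $\Sigma(\eta)-(1-\eta)C_2$.

*Proof:* Fix $0<\gamma<1$ and an integer $r\ge1$. Let $\eta$ be small, and put $\delta=(A^2-1)\eta/(1-\eta)$. Theorem 1(b) gives
$$\liminf_{\sigma\to0}\rho(\eta)\ge(1-\eta)R_\square\big((1+\gamma)\delta\big)>0. \tag{11}$$
Whenever $\rho(\eta)>0$, Definition 3 gives $\rho(\eta)\le\Sigma(\eta)-(1-\eta)C_2$.

For the converse, apply Theorem 2(b) with $(1-\gamma)\delta$ in place of $\delta$. At $t=1-\eta$, the second term of the maximum is at most
$$D_1\big[A^2\eta-\gamma(A^2-1)\eta+4\sigma\sqrt\delta\big].$$
This is less than $\eta D_2$ for small $\sigma$. For such a $\sigma$, both terms of the maximum are less than $\eta D_2$ when $t$ is slightly above $1-\eta$. So (7) must fail at every rate pair with exponent at least $\eta D_2$.

Let $t\downarrow1-\eta$ with $\sigma$ fixed, and then let $\sigma\to0$. We obtain
$$\limsup_{\sigma\to0}\big[\Sigma(\eta)-(1-\eta)C_2\big]\le(1-\eta)\Big[\log r+R_\square\big(r^2(1-\gamma)\delta\big)+\log\Big(1+\frac1{rA}\Big)\Big]. \tag{12}$$

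Now let $\eta\to0$. By Lemma 1(c) and $\eta\log\eta\to0$, the right side of (11) equals
$$F(\eta)-\tfrac12\log(1+\gamma)+o(1).$$
The terms in $\log r$ cancel on the right side of (12), which equals
$$F(\eta)-\tfrac12\log(1-\gamma)+\log\Big(1+\frac1{rA}\Big)+o(1).$$
Letting $\gamma\to0$ and $r\to\infty$ completes the proof. ∎

## VI. Conclusion

We derived lower and upper bounds on the feedback reliability function of two families of MACs, and showed that they give matching rate thresholds at low noise. For the discrete family, whose capacity region is a trapezoid, the threshold is the optimal rate of codes with a given minimum distance. For the Gaussian MAC with unequal peak constraints and a small normalized exponent, it is given by the sphere-packing exponent. Thus feedback does not remove packing problems from the reliability function of the MAC, as it does for one user. A general characterization would have to solve these problems in addition to finding the feedback-capacity region.

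## Appendix A: Proof of Theorem 1

**Choice of the codes.** Let $M_1=\lceil2^{nR_1}\rceil$. By the assumption on $R_1$, the code $u(\cdot)$ exists along an infinite sequence of lengths $n_1$. We work along this sequence.

We need a code for Transmitter 2 with $\log M_2=n_1C_2-o(n)$ and $P(g(W_1)\ne W_2)\to0$. On the Gaussian channel, subtract $u(W_1)$ from the output and use the single-user coding theorem.

On $Q_L$, the pair $(Y_a,Y_b)$ is the masking letter plus noise in $\mathbb Z_m\times\mathbb Z_k$. Given $W_1$, the noise letters are independent, and each has entropy $H_V+H_U$. With probability tending to one, the noise therefore lies in a set that is determined by $W_1$ and has size at most $2^{n_1(H_V+H_U)+n^{2/3}}$. By the union bound, a uniformly random codebook with $\lfloor2^{n_1C-2n^{2/3}}\rfloor$ words has vanishing average error. Fix one codebook with vanishing error.

On $Q_L$, choose $R_1/\log k<\eta_2<\eta$. On the Gaussian channel, choose $\eta_2$ so small that
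$$(1-\eta)\delta+\eta_3>A^2\eta,\qquad(1+A)^2\eta_3>A^2\eta. \tag{13}$$
The capacity of $U$ tends to $\log k$ as $L\to\infty$. The Gaussian capacity of Transmitter 1 tends to infinity as $\sigma\to0$. So, for large $L$ or small $\sigma$, the code $b(\cdot)$ can be chosen with vanishing error.

**Accepted errors in one block.** Let $\mathcal E$ be the event that $(i,W_2)$ is plausible for some $i\ne W_1$. Let $\pi_1$, $\pi_2$ and $\pi_3$ be the probabilities that (T3) passes when the alarm in Stage 3 is sent by Transmitter 1 only, by Transmitter 2 only, and by both. An accepted error falls into one of four cases.

1. Both estimates are wrong. Then both alarms are sent in Stage 3.
2. Only $\hat W_1$ is wrong. By (T1), $(\hat W_1,W_2)$ is plausible. So $\mathcal E$ occurs, and only Transmitter 1 sends an alarm.
3. Only $\hat W_2$ is wrong, and Transmitter 2 did not object. Then some pair $(i,W_2)$ is plausible. Here $i\ne W_1$, because $g(W_1)=\hat W_2\ne W_2$. So $\mathcal E$ occurs, and only Transmitter 2 sends an alarm.
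4. Only $\hat W_2$ is wrong, and Transmitter 2 objected. Given the messages and Stage 1, the law of the later outputs on the event $\hat W_1=W_1$ agrees with $P^1_{W_1}$. On this event, (T2) requires $P^1_{W_1}\le2^{-(n_2+n_3)D_2+n^{2/3}}P^0_{W_1}$.

The probability $P_{eb}$ of an accepted error in one block therefore satisfies
$$P_{eb}\le\pi_3+P(\mathcal E)\max\{\pi_1,\pi_2\}+2^{-(n_2+n_3)D_2+n^{2/3}}. \tag{14}$$
The last term has exponent $\eta D_2$. We show that the other two have larger exponents.

On $Q_L$, the event $\mathcal E$ requires, for some $i\ne W_1$, at least $(\delta-2/L)n_1$ positions $j$ at which $Z_j=u_j(i)$ and this letter is distinct from and nonadjacent to $u_j(W_1)$. Each such transition has probability $2^{-L}$. A union bound over $i$ and over the sets of positions gives
$$P(\mathcal E)\le M_1\,2^{n_1}\,2^{-(L\delta-2)n_1}.$$
The same argument applied to (T3) gives $\pi_3\le2^{n_3}2^{-L^2n_3/2}$. These two bounds have exponents $(1-\eta)(L\delta-3)-R_1$ and $\eta_3(L^2/2-1)$. For large $L$, both exceed $\eta D_2=2\eta L+O(1)$.

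On the Gaussian channel, $\mathcal E$ implies $\|Z^{n_1}\|\ge\tau\sqrt{n_1}$, where $\tau=\sqrt\delta-2\sigma$. For $\tau>\sigma$, the Chernoff bound gives
$$P(\mathcal E)\le\Big(\frac{\tau^2}{\sigma^2}\,e^{1-\tau^2/\sigma^2}\Big)^{n_1/2}.$$
For $\sigma<1$, the Gaussian tail bound gives
$$\max\{\pi_1,\pi_2\}\le2^{-n_3D_1(1-\sigma)^2},\qquad\pi_3\le2^{-n_3D_1(1+A-\sigma)^2}.$$
Divide the resulting exponents for the first two terms of (14) by $D_1$. As $\sigma\to0$, they tend to $(1+A)^2\eta_3$ and $(1-\eta)\delta+\eta_3$. By (13), both limits exceed $A^2\eta=\eta D_2/D_1$.

Thus, for each fixed large $L$ or small $\sigma$,
$$P_{eb}\le2^{-n\eta D_2+o(n)}.$$

**Acceptance.** With probability tending to one, $g(W_1)=W_2$, the pair $W$ is plausible, and $\mathcal E$ does not occur. Then there is no objection, and $b(W_1)$ is sent in Stage 2. It is decoded correctly with probability tending to one, in which case both transmitters are idle in Stage 3.

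Under $P^0_{W_1}$, the statistic in (T2) is a sum of $n_2+n_3$ independent terms of bounded variance. Each has mean exactly $D_2$, by Lemma 2(b) or (5). So (T2) passes with probability tending to one, by Chebyshev's inequality. The same is true of (T3), by the law of large numbers. Hence the acceptance probability $P_a$ tends to one.

**Retransmission.** In each block, relabel the two message sets by fresh, independent, uniform cyclic shifts known to all terminals. The relabeled messages are then independent and uniform from block to block. Averaged over the shifts,
$$\mathbb E[T-n]=n(1/P_a-1)=o(n),\qquad P_e=P_{eb}/P_a.$$
By Markov's inequality, some deterministic sequence of shifts makes both quantities at most three times their averages. The resulting VLCs have $N=n+o(n)$ and achieve $(R_1,(1-\eta)C_2,\eta D_2)$. ∎

## Appendix B: Proof of Lemma 1

(a) From a code of length $n$, keep the largest set of words with a common prefix of length $\lceil\epsilon n\rceil$, and delete that prefix. Distances are unchanged, so
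$$R_G(\delta)\le R_G\big(\delta/(1-\epsilon)\big)+\epsilon\log v.$$
Since $R_G$ is nonincreasing, it is continuous.

(b) For $\delta>0$ we have $M_G(n,\delta n)\le M_G(n,1)$, so $R_G(\delta)\le\log\Theta(G)$. Conversely, use a code of length $\ell$, distance at least 1 and size $M_G(\ell,1)$ as the alphabet of a Gilbert–Varshamov code of relative Hamming distance $\ell\delta$. The concatenated code has relative distance at least $\delta$. This gives $\liminf_{\delta\to0}R_G(\delta)\ge\frac1\ell\log M_G(\ell,1)$ for every $\ell$.

(c) A ball of radius $\sqrt{\delta n}/2$ in $\mathbb R^n$ has volume $\omega_n=(\pi e\delta/2)^{n/2}2^{o(n)}$. Take a packing of such balls with density close to $\Delta_n$. By averaging, some translate of the unit cube contains at least $\Delta_n/(2\omega_n)$ centers. Therefore
$$R_\square(\delta)\ge\frac12\log\frac{2}{\pi e\delta}-\kappa.$$

For the reverse inequality, let $\beta=\delta^{1/3}<1$. Let $\mathcal S\subset\mathbb Z^n$ be a maximal set whose distinct points differ by more than $\beta n$ in the $\ell_1$ norm. By maximality, its density is at least $1/B_n$, where
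$$B_n=\big|\{z\in\mathbb Z^n:\|z\|_1\le\beta n\}\big|\le\beta^{-\beta n}\sum_{z\in\mathbb Z^n}\beta^{\|z\|_1}=\Big(\beta^{-\beta}\,\frac{1+\beta}{1-\beta}\Big)^n.$$

Place a copy of a cube code of size $M_\square(n,\delta n)$ at each point of $(1+\beta)\mathcal S$. Consider two copies whose indices in $\mathcal S$ differ by $z\ne0$. In every coordinate with $z_i\ne0$, their points differ by at least $(1+\beta)|z_i|-1\ge\beta|z_i|$. Their squared Euclidean distance is thus at least $\beta^2\|z\|_1\ge\delta n$.

The union of the copies is therefore the set of centers of a packing, and
$$M_\square(n,\delta n)\,\omega_n\le\Delta_n(1+\beta)^nB_n.$$
The claim follows, since $(1+\beta)\beta^{-\beta}\frac{1+\beta}{1-\beta}\to1$ as $\delta\to0$. ∎

## Appendix C: Proof of Lemma 2

(a) The divergence $D(Q_L(\cdot|x_1,x_2)\|q)$ equals $C$ for a masking letter, $\log k-H_U+o(1)$ for a relay letter, and $o(1)$ for the alarm letter. Since $\log m-H_V\to\log m\ge1$, all of these are at most $C$ for large $L$. Hence $I(X_1X_2;Y)\le C$ for every joint input law, and $C_2\le C$.

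For a fixed $x_2$, the channel of Transmitter 1 has capacity $C_V\to\log v$ if $x_2$ is masking. Otherwise its capacity is $o(1)$, because it then affects only $Y_c$. The cut-set bound [18], which holds with feedback, gives $R_1\le C_V$ and $R_1+R_2\le C$.

Now let $X_2$ be uniform on the masking letters. Let $f=0$, and let $u$ be independent of $X_2$ and optimal for $V$. Then
$$I(X_1;Y|X_2)=C_V,\qquad I(X_2;Y|X_1)=I(X_1X_2;Y)=C.$$
So $C_2=C$, and the MAC coding theorem [18] achieves the whole trapezoid without feedback.

(b), (c) Relative entropies add over the three output components. The component $Y_a$ contributes at most $L$, and $Y_b$ contributes at most $\log(kL)$. The contribution of $Y_c$ is $\alpha\log(1/\alpha')+O(1)$, where $\alpha$ and $\alpha'$ are the two values of $P(Y_c=1)$.

Suppose that only the letter of Transmitter 2 changes. By the table, $Y_c$ contributes $O(1)$ unless $f=0$, $x_2$ is a relay letter and $z_2=\mathsf n$. In that case $Y_a$ contributes zero, $Y_b$ contributes $\log k-H_U$, and $Y_c$ contributes $2L+O(1)$. None of these depends on $u$ or $b$. In every other case the total is at most $L+O(\log L)$. This proves (b).

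Suppose that only the letter of Transmitter 1 changes. The total is then at most $L$ if $x_2$ is masking, and $O(1)$ otherwise. So the sum defining $D_+$ is at most $L+L+O(\log L)$ when $x_2$ is masking, and at most $D_2+O(1)$ otherwise. This proves (c). ∎
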